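# Termination of the Primal–Dual Penalty Method with Local Descent Is Undecidable, Even Where Equal Weights Succeed

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal–dual penalty method of Burachik, Kaya and Price is analysed with global subproblem solves, but it is run with a warm-started local solver. We ask whether it then solves every problem that the same penalty function solves with equal weights. We work in exact arithmetic and allow any solver that returns a stationary point in the sublevel component of its starting point. For the normalized step size and summable rounding widths, we prove that termination is undecidable for polynomial problems over a polytope with two equality constraints. This holds for problems on which, for all equal weights of norm at least 3, every stationary point of the penalty function is a global solution. With four constraints, suitable initial weights, and a solver that leaves stationary starting points in place, the result extends to all step sizes within given positive bounds and to widths that decay like any fixed negative power. With one constraint, the normalized step size and a semialgebraic width schedule, termination is decidable.

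**Key words:** Penalty function methods; Primal–dual methods; Weighted-$\ell_1$ penalty function; Local descent; Counter machines; Undecidability.

**Mathematical Subject Classification:** 90C26; 90C60; 49M29; 03D35

## 1 Introduction

Let $X\subset\mathbb R^n$ be a polytope, and let $f,h_1,\dots,h_m$ be polynomials. All coefficients are real algebraic numbers, so the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in X,\ \ h(x)=0$$

has a finite description. The primal–dual (P–D) penalty method of Burachik, Kaya and Price [5] gives each constraint its own weight. It minimizes a rounded weighted-$\ell_1$ penalty function and then raises each weight in proportion to the rounded violation of its constraint. Its convergence theory [5, Theorem 4.1], and the extension by Dolgopolik [7], require global solutions of the subproblems, either exact or up to an error in value. The experiments in [5] use a warm-started local solver instead. They often reach better minima than the same solver applied directly to $(P)$.

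Methods with one common penalty parameter have a standard theory for local solves. Their accumulation points are stationary for a measure of infeasibility (see, e.g., [2]), so they attain feasibility when that measure has no infeasible stationary point. This suggests a question about the feature that distinguishes the P–D penalty method. *If local descent with equal weights solves a problem from every starting point, do individually updated weights solve it too, and in how many iterations?*

Our answer has three parts.

1. *Two weights can carry out an arbitrary computation.* From any counter machine we construct a problem with two constraints. With equal weights increased by unit steps, the method stops after at most three subproblems. With the update, step size and rounding widths implemented in [5], and the same initial weights, it stops if and only if the machine halts (Theorem 4.1). So termination is undecidable, and the number of iterations has no computable bound.

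2. *With four weights, the phenomenon does not depend on the step-size rule.* One problem serves for all step sizes within given positive bounds, provided that the initial weights are suitably chosen and the solver does not move a stationary starting point. The widths need only decay like a fixed negative power (Theorem 4.2).

3. *Two is the least possible number for the implemented rule.* Termination is decidable when the weights and widths follow prescribed semialgebraic schedules. This covers the method as implemented in [5] when there is one constraint (Theorem 5.1).

The closest discrete relative of the method is the breakout algorithm of Morris [10], which is known to be incomplete; see also [13]. Predicting the outcome of local search [12] or of online gradient descent [6] is PSPACE-hard. Turing completeness is known for replicator dynamics in games [1] and for systems with piecewise constant derivatives [3]. Our setting is more rigid than the last of these. The weights never decrease, and one function $h$ determines both how they move and where the local minima lie.

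We borrow three devices. Coding counters by prime powers is due to Minsky [9]. Coding them by negative powers is standard for hybrid systems [8]. Representing a graph by a quadratic form on a simplex goes back to Motzkin and Straus [11].

Our problems are purpose-built and have large degree and dimension. The results do not cover solvers that jump between components of a sublevel set, so they make no claim about any particular software.

Section 2 states the algorithm and two preliminary facts. Section 3 shows how the weights can act as registers. Section 4 proves the undecidability results, Section 5 treats prescribed weights, and Section 6 concludes.

## 2 Definitions and Basic Facts

We write $e_i$ for the canonical vectors and $\mathbf 1$ for the vector of ones. For $a\ge0$ we put $|a|:=\sum_i a_i$. Inequalities between vectors are coordinatewise.

### 2.1 The method with local descent

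Following [5], for $w>0$ let $\eta(t,w):=t^2/(2w)$ if $|t|<w$, and $\eta(t,w):=|t|-w/2$ otherwise. For weights $z>0$ set

$$p(x,w):=\big(\eta(h_j(x),w)\big)_{j=1}^m,\qquad L_w(x,z):=f(x)+\langle z,p(x,w)\rangle .$$

The function $L_w(\cdot,z)$ is continuously differentiable.

**Definition 2.1** *Let $\Phi$ be a $C^1$ function on a polytope $X$. A point $x\in X$ is* stationary *if $\langle\nabla\Phi(x),x'-x\rangle\ge0$ for all $x'\in X$. The* basin *of $\bar x$ is the connected component of $\{x\in X:\Phi(x)\le\Phi(\bar x)\}$ that contains $\bar x$.*

**Remark 2.1** Every basin contains a stationary point, namely any minimizer of $\Phi$ over it. A vertex $\bar x$ of $X$ is stationary if $\Phi$ has a nonnegative derivative along every edge of $X$ leaving $\bar x$. If all these derivatives are positive, then $\bar x$ is a strict local minimizer and its basin is $\{\bar x\}$.

**Algorithm 1 (The P–D penalty method with local descent)**

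**Step 1** Choose $x_{-1}\in X$, $z^0>0$, widths $w_k\in(0,1]$ and a tolerance $\varepsilon\in(0,1]$. Set $k=0$.

**Step 2** Let $x_k$ be any stationary point of $L_{w_k}(\cdot,z^k)$ in the basin of $x_{k-1}$.

**Step 3** If $\|h(x_k)\|_\infty<\varepsilon$, stop.

**Step 4** Put $p^k:=p(x_k,w_k)$ and $z^{k+1}:=z^k+s_kp^k$, where $s_k>0$. Increase $k$ by one and go to Step 2.

A *run* is any sequence generated in this way. A run is *lazy* if $x_k=x_{k-1}$ whenever $x_{k-1}$ is stationary for $L_{w_k}(\cdot,z^k)$.

Step 2 admits every solver that reaches a stationary point along a path on which the starting value is never exceeded. The projected gradient method is an example, if its step is at most the reciprocal of a Lipschitz constant of the gradient.

The step sizes analysed in [5] are

$$\text{(i)}\ \ s_k=1/\|p^k\|_2,\qquad\qquad \text{(ii)}\ \ s_k=\|p^k\|_2 .$$

The experiments there use (i), with $w_0=1$ and $w_k=k^{-4}$ or $w_k=k^{-6}$ for $k\ge1$.

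**Definition 2.2** *Problem $(P)$ is* benign for equal weights *if every stationary point of $L_w(\cdot,z)$ is a global solution of $(P)$, whenever $0<w\le1$, $z$ is a positive multiple of $\mathbf 1$, and $\|z\|_2\ge3$.*

On such a problem, replacing Step 4 by $z^k=(k+1)\mathbf 1/\sqrt m$ makes every run stop by $k=2$, from every starting point.

### 2.2 Counter machines

A *counter machine* has two nonnegative integer counters $c_1,c_2$ and a finite list of labelled instructions. Each instruction does one of the following:

- it adds 1 to a counter, or subtracts 1, and passes to a given label;
- it passes to one of two labels, according to whether a counter is zero;
- it halts.

Without loss of generality, there is exactly one halting instruction, and subtraction is only applied to positive counters. *Input $c$* means that the counters start at $(c,0)$.

**Theorem 2.1** (Minsky [9, Chapter 14]) *There is a counter machine for which the set of inputs on which it halts is undecidable. It is also undecidable whether a given counter machine halts on input $0$.*

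### 2.3 Descent on a graph

Let $G$ be a triangle-free graph with $\nu\ge2$ vertices. Let $\Delta:=\{\xi\ge0:\sum_v\xi_v=1\}$ be the simplex with one coordinate for each vertex. Define $\Pi(\xi):=\sum\xi_u\xi_v$, where the sum is over unordered pairs of distinct non-adjacent vertices. Given real *heights* $H_v$, put $D:=\max_vH_v-\min_vH_v$ and

$$\Phi(\xi):=\sum_vH_v\xi_v+\mu\,\Pi(\xi),\qquad\text{where }\mu>2\nu D. \tag{1}$$

**Lemma 2.1** *Let $\mathcal C$ be a set of vertices containing $v_0$ and $v_1$. Assume that*

*(a) $H_u+H_v>2H_{v_0}$ for every edge $uv$ with $u\in\mathcal C$ and $v\notin\mathcal C$;*

*(b) no vertex of $\mathcal C$ has a neighbour of equal height, $v_1$ has no lower neighbour, and every other vertex of $\mathcal C$ has exactly one.*

*Then $e_{v_1}$ is the only stationary point of $\Phi$ in the basin of $e_{v_0}$.*

**Proof** Write $\xi(\mathcal C):=\sum_{u\in\mathcal C}\xi_u$. Let $\chi_{uv}$ be $0$ if $u$ and $v$ are adjacent and $1$ otherwise. If $\xi(\mathcal C)=1/2$, then

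$$\Phi(\xi)-H_{v_0}\ \ge\sum_{u\in\mathcal C,\ v\notin\mathcal C}\xi_u\xi_v\big[2(H_u+H_v-2H_{v_0})+\mu\chi_{uv}\big]>0,$$

by (a) and $\mu>4D$. Hence $\xi(\mathcal C)>1/2$ throughout the basin.

Let $\xi$ be a stationary point in the basin, and put $\Pi_u:=\partial\Pi(\xi)/\partial\xi_u$. There is a number $\zeta$ with $H_u+\mu\Pi_u\ge\zeta$ for all $u$, with equality on the support of $\xi$. Averaging with weights $\xi_u$ gives

$$\zeta=2\Phi(\xi)-\sum_uH_u\xi_u\le2\max_uH_u-\min_uH_u .$$

So $\Pi_u\le2D/\mu<1/\nu$ on the support. Choose $v$ with $\xi_v\ge1/\nu$. Every other vertex of the support must then be adjacent to $v$. Hence $\Pi_v=0$ and $\zeta=H_v$.

Suppose that the support contains two further vertices $u,u'$. As $G$ is triangle-free, $\Pi_u=1-\xi_v-\xi_u>0$. So $H_u=H_v-\mu\Pi_u<H_v$, and likewise for $u'$. Moreover,

$$1-\xi_v\le\Pi_u+\Pi_{u'}\le2D/\mu<1/2,$$

so $v\in\mathcal C$. This contradicts (b).

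If the support is $\{u,v\}$, then $H_u=H_v$ and one of these vertices is in $\mathcal C$, again contradicting (b). Therefore $\xi=e_v$ with $v\in\mathcal C$. Each neighbour $u$ of $v$ has $\Pi_u=0$, so $H_u\ge H_v$. By (b), $v=v_1$. Existence follows from Remark 2.1. □

## 3 Penalty Weights as Registers

Throughout this section, $m\in\{2,4\}$.

**Definition 3.1** *A* program *with registers $a\in\mathbb R^m_+$ is a finite directed multigraph whose nodes are* states *and a terminal node. Exactly one arc enters the terminal node, and none leaves it. Each state $q$ has an index $i(q)\in\{1,\dots,m\}$ and an affine* threshold *$\tau_q(a)$. Each arc $\alpha$ has an affine function $\pi_\alpha(a)$. All coefficients are rational.*

*Let $\alpha$ leave $q$, and put $i:=i(q)$. The arc $\alpha$ is* open *at $a$ if*

*(O1) $\pi_\alpha(a)<\tau_q(a)<a_i$;*

*(O2) $\pi_{\alpha'}(a)+\tau_q(a)>2a_i$ for every other arc $\alpha'$ leaving $q$;*

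*(O3) when $\alpha$ ends at a state $q'$, we have $a_{i(q')}+|a|/20<\pi_\alpha(a)$ and $\tau_{q'}(a)>2a_i$.*

The intended behaviour is that, in state $q$, register $i(q)$ grows until it exceeds its threshold. Control then passes along the open arc.

We use two conventions. If $\alpha$ is the only arc leaving $q$, then $\pi_\alpha:=\tau_q/2$. Also, some arc enters the initial state; an unused state can be added to ensure this.

### 3.1 The problem associated with a program

Fix a program and a rational $\kappa\in(0,1)$.

*The graph.* Take a vertex $T_q$ for each state $q$, and a vertex $F$. Replace each arc $\alpha$ from $q$ to a state $q'$ by a path $T_q,U_\alpha,V_\alpha,S_\alpha,T_{q'}$. Replace the terminal arc by a path $T_q,U_\alpha,F$. The resulting undirected graph $G$ is triangle-free. Assign the heights

$$H_{T_q}:=\tau_q(a),\quad H_{U_\alpha}:=\pi_\alpha(a),\quad H_{V_\alpha}:=a_{i(q')}+|a|/20,\quad H_{S_\alpha}:=a_{i(q')} .$$

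For $v\ne F$ write $H_v=f_v+\langle g_v,a\rangle$. Put

$$K:=\max_{v\neq F}\big(|f_v|+\|g_v\|_\infty\big)\ge1,\qquad M:=30\nu K,\qquad\lambda:=60K/\kappa .$$

*The registers.* Let $R$ be a large integer and $N:=R^2$. Choose unit vectors $P^1,\dots,P^m\in\mathbb R^m$ with algebraic coordinates such that

$$P^1=\mathbf 1/\sqrt m,\qquad\langle P^i,P^j\rangle=1-R^{-2}\quad(i\ne j).$$

They exist because this Gram matrix is positive definite, with least eigenvalue $R^{-2}$. The matrix $\Gamma$ with columns $P^i$ satisfies $\|\Gamma^{-1}\|_2=R$. Weights and registers will always be related by $z=\Gamma a$. Thus

$$\langle z,R^2P^i\rangle=a_i+(R^2-1)|a|. \tag{2}$$

*The data.* Set $f_F:=0$ and

$$b_v:=R^2P^1+\Gamma^{-T}(g_v-e_1)\ \ (v\ne F),\qquad b_F:=(R^2-6K)P^1,\qquad d:=\Gamma^{-T}(\mathbf 1-e_1).$$

Define $H_F:=a_1-6K\langle z,P^1\rangle$. By (2), for every vertex $v$,

$$f_v+\langle z,b_v\rangle=H_v+(R^2-1)|a|,\qquad\quad\langle z,d\rangle=\phi:=|a|-a_1. \tag{3}$$

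Note that $\phi=0$ when the weights are equal. On $X:=\Delta\times[0,1]$, with points $x=(\xi,y)$, let

$$b(\xi,y):=\sum_v\xi_vb_v+M\,\Pi(\xi)\,P^1+\lambda(1-y^N)\,d,$$

$$f(\xi,y):=\sum_vf_v\xi_v-R^2y^2,\qquad\quad h(\xi,y):=y\,b(\xi,y). \tag{4}$$

*The choice of $R$.* The constants $K,M,\lambda$ do not depend on $R$. Hence $b=R^2P^1+O(R)$ uniformly on $X$. For $y\le1/2$ we have $Ny^N\le1$, so also $\partial_yh=b-\lambda Ny^Nd=R^2P^1+O(R)$. Finally, $\|P^i-P^1\|_2\le\sqrt2/R$. Therefore every $R$ beyond a computable bound satisfies

$$R^2\ge24K,\quad P^i>0,\quad b\ge2\cdot\mathbf 1,\quad\|b\|_2\le2R^2,\quad\partial_yh>\tfrac12b_F\ \text{ for }y\le\tfrac12. \tag{5}$$

Fix such an $R$. A *resting point* of a state $q$ is a point $(e_{S_\alpha},1)$ with $\alpha$ entering $q$. We take $x_{-1}$ to be a resting point of the initial state.

**Remark 3.1** Each constraint in (4) is the equation $y=0$ multiplied by a positive polynomial. So $(P)$ amounts to minimizing a linear function over a simplex. The term containing $d$ holds the iterates on the face $y=1$ while the weights are sufficiently unequal. It cancels from $\langle z,h\rangle$ when they are equal.

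### 3.2 Properties of the subproblems

Let $a\ge0$, $|a|\ge1$, $z=\Gamma a$ and $0<w\le1$. Write $L:=L_w(\cdot,z)$.

By (2), $|a|/2\le\langle z,P^1\rangle\le|a|$. Hence $-6K|a|\le H_F\le-2K|a|$. For $v\ne F$, both $H_v$ and $\langle g_v,a\rangle$ lie in $[-K|a|,K|a|]$. So $F$ is strictly the lowest vertex, and

$$D\le7K|a|,\qquad\mu:=M\langle z,P^1\rangle>2\nu D .$$

The same bounds show that $e_F$ is the unique minimizer of $B(\xi):=\langle z,b(\xi,1)\rangle$ on $\Delta$. Also $B\le2R^2|a|$, since $\|z\|_2\le|a|$.

For $y\ge1/2$ every $h_j$ is at least $w$, so $L=f+\langle z,h\rangle-\frac w2\|z\|_1$. By (3), $L(\cdot,1)$ differs by a constant from the function $\Phi$ in (1), and

$$\partial_yL=B(\xi)-2R^2y-\lambda\phi\big((N+1)y^N-1\big)\qquad(y\ge\tfrac12). \tag{6}$$

**Lemma 3.1** *In this setting, let $\bar x$ be a resting point of $q$, and put $i:=i(q)$.*

*(a) Assume that $\phi\ge\kappa|a|$ or $a=e_1$. If $a_i\le\tau_q(a)$, then $\bar x$ is stationary. If $a_i<\tau_q(a)$, then its basin is $\{\bar x\}$.*

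*(b) Assume that $\phi\ge\kappa|a|$ and that an arc $\alpha$ leaving $q$ is open at $a$. Then the basin of $\bar x$ has exactly one stationary point. It is $(e_F,1)$ if $\alpha$ is the terminal arc, and $(e_{S_\alpha},1)$ otherwise.*

*(c) Put $\beta:=\langle z,b_F\rangle-2R^2-\lambda N\phi$. If $\beta<0$, the basin of $(e_F,1)$ is a single point. If $\beta\ge0$, every stationary point of $L$ solves $(P)$, except for $(e_F,1)$ when $\beta=0$.*

**Proof** Put $y_0:=1-1/(2N)$, so that $y^N\ge1/2$ on $[y_0,1]$. If $\phi\ge\kappa|a|$, then (6) gives

$$-\partial_yL\ge\big(30K(N-1)-2N\big)|a|\ge15KN|a|\qquad(y_0\le y\le1). \tag{7}$$

(a) We have $\partial_yL(\bar x)<0$. This follows from (7), or, if $a=e_1$, from $\phi=0$ and $B\le R^2$ at $\bar x$.

Let $\bar x=(e_{S_\alpha},1)$. The derivative of $\Phi$ along $e_v-e_{S_\alpha}$ equals $|a|/20$ for $v=V_\alpha$, and $\tau_q(a)-a_i$ for $v=T_q$. For every other $v\ne S_\alpha$ it is at least $\mu-D>0$. Now apply Remark 2.1.

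(b) By (7), for all $\xi$,

$$L(\xi,y_0)\ge L(\xi,1)+7.5K|a|>L(\xi,1)+D\ge L(\bar x).$$

So the basin lies in $\{y>y_0\}$. By (7) again, its stationary points have $y=1$. Its projection onto $\Delta$ lies in the basin, for $\Phi$, of the projection of $\bar x$.

We apply Lemma 2.1 with $H_{v_0}=a_i$. Suppose that $\alpha$ ends at a state $q'$. Let $\mathcal C$ consist of $T_q,U_\alpha,V_\alpha,S_\alpha$ and all $S_{\alpha''}$ with $\alpha''$ entering $q$. By (O1) and (O3),

$$a_i=H_{S_{\alpha''}}>H_{T_q}>H_{U_\alpha}>H_{V_\alpha}>H_{S_\alpha}=a_{i(q')}. \tag{8}$$

In particular $q'\ne q$. The edges leaving $\mathcal C$ are $S_{\alpha''}V_{\alpha''}$, $T_qU_{\alpha'}$ with $\alpha'\ne\alpha$, and $S_\alpha T_{q'}$. They satisfy hypothesis (a) of Lemma 2.1, by $|a|>0$, (O2) and (O3), respectively. Their outer ends are therefore higher than $a_i$. Together with (8), this gives hypothesis (b) with $v_1=S_\alpha$.

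For the terminal arc, replace $V_\alpha,S_\alpha$ by $F$. This vertex is the lowest one, and its only neighbour is $U_\alpha$.

(c) By (6), $\beta=\partial_yL(e_F,1)$. As $F$ is strictly the lowest vertex, the case $\beta<0$ follows from Remark 2.1.

Let $\beta\ge0$. For $y\ge1/2$, (6) gives $\partial_yL\ge\beta$, with equality only at $(e_F,1)$. For $0<y\le1/2$, the derivative of $\eta(\cdot,w)$ at $h_j$ is $\min\{1,h_j/w\}\ge2y$. So (5) gives

$$\partial_yL>y\big(\langle z,b_F\rangle-2R^2\big)\ge0 .$$

Apart from the stated exception, every stationary point therefore has $y=0$. This face is the feasible set, and $L=f$ is linear on it. Hence such a point solves $(P)$. □

**Corollary 3.1** *The problem defined by (4) is benign for equal weights.*

**Proof** If $z=\rho P^1$ with $\rho\ge3$, then $a=\rho e_1$ and $\phi=0$. So $\beta\ge3(R^2-6K)-2R^2>0$ by (5). □

**Lemma 3.2** *Consider a run, and put $a^k:=\Gamma^{-1}z^k$.*

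*(a) If $x_k$ is a resting point of $q$, the run does not stop at $k$, and*

$$a^{k+1}=a^k+\sigma_k\big(e_{i(q)}-\omega_ke_1\big),\qquad\sigma_k:=R^2s_k,\quad\omega_k:=\frac{\sqrt m\,w_k}{2R^2}\le\frac{w_k}{R^2}. \tag{9}$$

*(b) Assume that $x_k=(e_F,1)$, $a^k\ge0$, $|a^k|\ge1$, and that the step sizes are bounded away from zero. Then the run stops at a solution of $(P)$.*

**Proof** (a) By (2) and (3), $h(x_k)=R^2P^{i(q)}$. Its coordinates are at least 2. Hence $p^k=R^2(P^{i(q)}-\omega_kP^1)$, which is (9).

(b) At $(e_F,1)$ we have $p^k=(R^2-6K-\sqrt m\,w_k/2)P^1$. While the run stays there, $\phi$ is constant and $\beta$ grows by at least a fixed amount per iteration. By Lemma 3.1(c), the run must leave this point, and it can only leave for a solution. □

## 4 Undecidability of Termination

A run *follows* a counter machine $\mathcal M$ on input $c$ if one of the following holds:

- $\mathcal M$ halts on $c$, and the run stops at a solution of $(P)$, using at least as many iterations as $\mathcal M$ executes instructions;
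- $\mathcal M$ does not halt on $c$, the run is infinite, and every $x_k$ is at distance 1 from the feasible set.

### 4.1 Two constraints and the normalized step size

**Theorem 4.1** *From a counter machine $\mathcal M$ and an integer $W\ge1$ one can construct a problem $(P)$ with $m=2$ that is benign for equal weights, a point $x_{-1}$, a vector $\bar z>0$ and a number $\bar\delta>0$ with the following properties. Use step size (i) and any widths with $\sum_kw_k\le W$.*

*(I) If $z^0=(1,1)/\sqrt2$, every run follows $\mathcal M$ on input $0$.*

*(II) If $c$ is a nonnegative integer and $\|z^0-4^c\bar z\|_2\le\bar\delta$, every run follows $\mathcal M$ on input $c$.*

**Proof** *The program.* After $t$ instructions, register 1 is meant to hold

$$a_1=625^t\,4^{c_1}3^{c_2}. \tag{10}$$

Each instruction has an entry state, with index 2. Except for the halting instruction, it is followed by an exit state with index 1, which leads to the entry state of the next instruction.

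- For an addition or a subtraction, let $\gamma\in\{4,3,\frac14,\frac13\}$ be the factor by which $4^{c_1}3^{c_2}$ must change. The entry threshold is $25a_1-\frac12$. The exit threshold is $25\gamma a_2-\frac12$.

- For a test of $c_1$ put $r:=2$, and for a test of $c_2$ put $r:=3$. The entry threshold is $(25a_1-\frac12)/r$. Two arcs leave the entry state, with
$$\pi_\pm:=a_2\pm4\big(ra_2-25a_1-\tfrac12\big).$$
The arc "$+$" leads to an exit state with threshold $25ra_2-\frac12$, followed by the nonzero branch. The arc "$-$" leads to an exit state with threshold $25(ra_2-r+1)-\frac12$, followed by the zero branch.

- For the halting instruction, the entry threshold is $25a_1-\frac12$, and its arc is the terminal arc.

*The ideal evolution.* Start from $a=(4^c,4^c)$. In each state, add 1 to the indexed register until it exceeds the threshold.

An addition or a subtraction sets $a_2=25a_1$ and then multiplies $a_1$ by $625\gamma$. The result is an integer, because only positive counters are decreased.

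In a test, $25a_1\equiv0\pmod r$ if the counter is positive, and $25a_1\equiv1\pmod r$ if it is zero. The entry state ends with $a_2=\lceil25a_1/r\rceil$. So $ra_2-25a_1$ equals $0$ in the first case and $r-1$ in the second. In both cases $0<a_2-\tau_q<1$. The correct arc has $\pi\in\{a_2-2,a_2-6\}$, and the other has $\pi\ge a_2+2$. Thus (O1) and (O2) hold for the correct arc. Its exit state multiplies $a_1$ by $625$.

Hence (10) is preserved. No threshold met along the way is an integer, so there are no ties. For states with one arc, (O1) is immediate.

When a state with index $i$ ends, and $i'$ is the other index, we have

$$a_i\ge9,\qquad6a_{i'}\le a_i\le100a_{i'} .$$

It follows that $a_{i'}+|a|/20<a_i/3\le\pi_\alpha$ for the correct arc $\alpha$. The next threshold, if there is one, is at least $6a_i-1>2a_i$. So (O3) holds as well. At all times $a>0$, $|a|>1$ and $\phi=a_2>\kappa|a|$, where $\kappa:=1/200$.

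These last three inequalities, (O1)–(O3), and the waiting condition $a_i<\tau_q(a)$ are all strict. They involve finitely many affine functions with rational coefficients, evaluated at integer points. So they hold with a uniform margin. There is therefore a computable $\delta>0$ such that they survive every perturbation of $a$ of $\ell_\infty$-norm at most $\delta$.

*The actual run.* Build the problem (4) with $R^2\ge8W/\delta$ in addition to (5). It is benign for equal weights by Corollary 3.1. Put $\bar z:=P^1+P^2$ and $\bar\delta:=\delta/(2R)$. In case (II), $a^0$ is within $\delta/2$ of $(4^c,4^c)$.

For step size (i), $\sigma_k=1/\|P^{i(q)}-\omega_kP^1\|_2$, so $|\sigma_k-1|\le2\omega_k$. By (9), the increment of $a^k$ differs from $e_{i(q)}$ by at most $4w_k/R^2$. These errors sum to at most $\delta/2$.

By induction, using Lemma 3.1(a) and (b), $a^k$ stays within $\delta$ of the ideal evolution, and $x_k$ is a resting point of the ideal state. This continues until the terminal arc is taken, if it ever is. In that event Lemma 3.2(b) applies, since $s_k\ge1/(2R^2)$. This proves (II).

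In case (I), $a^0=e_1$. Lemma 3.1(a) gives $x_0=x_{-1}$. Then $a^1$ equals $(1,1)$ up to an error already counted above, and the argument continues as for $c=0$. □

**Corollary 4.1** *Use step size (i), $w_0=1$, and $w_k=k^{-4}$ or $w_k=k^{-6}$. Consider problems with two constraints that are benign for equal weights.*

*(a) For $z^0=(1,1)/\sqrt2$, it is undecidable, given the problem and $x_{-1}$, whether some run stops. It is also undecidable whether every run stops.*

*(b) For one fixed problem and starting point, both questions are undecidable given a rational $z^0$. No computable function of $z^0$ bounds the number of iterations in the cases where every run stops.*

**Proof** Combine Theorem 2.1 with Theorem 4.1 for $W=3$. A computable bound on the iterations would bound the halting time of the machine, and so would decide its halting set. □

### 4.2 Four constraints and general step sizes

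The preceding proof uses the exact length of the steps to test divisibility. With four constraints the counters can be stored in ratios of registers, and the step lengths no longer matter.

**Theorem 4.2** *From a counter machine $\mathcal M$ and a rational $\theta\in(0,1)$ one can construct a problem $(P)$ with $m=4$ that is benign for equal weights, and a point $x_{-1}$, with the following property. Given an input $c$ and an integer $\bar s\ge1$, one can compute $z^0$ such that every lazy run with*

$$1/\bar s\le s_k\le\bar s\quad(k\ge0),\qquad w_k\le k^{-\theta}\quad(k\ge1)$$

*follows $\mathcal M$ on input $c$.*

**Remark 4.1** Until the run stops, $\varepsilon^2/2\le\|p^k\|_2\le2R^2$. So step sizes (i) and (ii), and constant step sizes, are all covered by a suitable $\bar s$.

**Proof** *The program.* Fix an integer $\Lambda\ge10$ with $\Lambda^\theta\ge8$. The computation proceeds in phases $t=0,1,\dots$. For each integer $t$, let $i_t\in\{1,\dots,4\}$ be congruent to $t$ modulo 4. For $j=0,1,2$ put

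$$Y_j^t(a):=\Lambda^{t-t'}a_{i_{t'}},\qquad\text{where }t'\in\{t-3,t-2,t-1\},\ \ t'\equiv j\pmod3 .$$

These linear forms depend only on $t$ modulo 12. They do not involve $a_{i_t}$.

The states are the pairs $(l,\ t\bmod12)$, where $l$ is an instruction, and such a state has index $i_t$. Let $j\equiv t\pmod3$. Call $l$ *due* if it concerns the counter $c_j$, or if it is the halting instruction and $t\equiv0\pmod{12}$. The threshold is

$$\tau:=Y_0^t+\gamma\,(Y_j^t-Y_0^t),$$

where $\gamma=\frac14$ for a due addition, $\gamma=4$ for a due subtraction, and $\gamma=1$ otherwise.

A due test has two arcs. With $\psi:=Y_j^t-\frac32Y_0^t$, the zero branch has $\pi=\tau-\psi$ and the nonzero branch has $\pi=\tau+\psi$. Every other state has one arc. A due halting instruction leads to the terminal node. All other arcs increase $t$ by one, and pass to the next instruction exactly when $l$ is due.

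Build the problem (4) with $\kappa:=\Lambda^{-3}/4$. It is benign for equal weights by Corollary 3.1.

*The coding.* Let $\Theta\ge2\Lambda^3$ be a large integer, and put $\Theta_t:=\Theta\Lambda^t$. Let $c_1,c_2\le c+t$ be the counters at the start of phase $t$. Define the coding error

$$E_t(a):=\max\Big\{\Big|\frac{Y_0^t}{\Theta_t}-1\Big|,\ \max_{j=1,2}\Big|4^{c_j}\,\frac{Y_j^t-Y_0^t}{\Theta_t}-1\Big|\Big\}.$$

It is Lipschitz in the $\ell_\infty$-norm with constant $2\Lambda^34^{c+t}/\Theta_t$. The thresholds were chosen so that

$$a_{i_t}=\tau(a)\quad\Longrightarrow\quad E_{t+1}(a)=E_t(a). \tag{11}$$

Take $z^0:=\Gamma a^0$, where

$$a^0:=\Theta\,\big(\Lambda^{-3},\ (1+4^{-c})\Lambda^{-2},\ 2\Lambda^{-1},\ \Lambda^{-4}\big).$$

Then $E_0(a^0)=0$.

Suppose that $E_t(a)\le0.1$ and $0\le a_{i_t}\le\tau(a)+0.05\,\Theta_t$. In units of $\Theta_t$, the numbers $Y_j^t$ and $\tau$ then lie in $[0.9,2.2]$. Each of the three other registers is at least $0.9\Lambda^{-3}$, and their sum is less than $1/4$. Consequently

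$$1\le|a|\le3\Theta_t,\qquad\phi\ge\kappa|a|, \tag{12}$$

so Lemma 3.1 applies.

*The induction.* We show that each phase $t$ begins at a resting point of the correct state, with

$$E_t\le0.1\,(1-2^{-t}),\qquad0<a_{i_t}\le\Theta_t/2. \tag{13}$$

This holds for $t=0$. Below, $C$ denotes computable constants that do not depend on $c$, $t$ or $\Theta$.

While $E_t(a^k)\le0.1$ and $a^k_{i_t}\le\tau(a^k)$, the lazy run stays at its resting point, by Lemma 3.1(a). By (9), every iteration so far has increased $|a|$ by at least $R^2/(2\bar s)$. So (12) gives $k\le C\Theta_t$.

The registers on which $E_t$ depends change only through the terms $\sigma_k\omega_ke_1$. Up to and including iteration $k$, these terms total at most

$$\bar s\sum_{k'\le k}w_{k'}\le C\,\Theta_t^{1-\theta}.$$

During the phase, $E_t$ therefore increases by at most

$$C\,4^{c+t}\,\Theta_t^{-\theta}\le C\,4^c\,\Theta^{-\theta}\,2^{-t}. \tag{14}$$

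For large $\Theta$ this is at most $2^{-t}/40$, so the bound $E_t\le0.1$ persists.

Since $k\le C\Theta_t$ during the wait, there is a first iteration at which $a_{i_t}>\tau(a)$. The excess is at most $C$, because the steps are bounded. By (11) and the Lipschitz bound, $E_{t+1}(a)-E_t(a)$ is then also bounded by an expression of the form (14).

Fix $\Theta$ so large that both expressions are at most $2^{-t}/40$ and the excess is at most $0.05\,\Theta$. This choice is computable and does not depend on $t$. Then (13) holds for $t+1$, since $i_{t+1}=i_{t-3}$ gives $0<a_{i_{t+1}}\le2.2\Lambda^{-3}\Theta_t$.

It remains to check that the correct arc $\alpha$ is open. We again use units of $\Theta_t$. In a due test, $\psi\in[0.35,0.65]$ if the counter is zero, and $\psi\in[-0.55,-0.175]$ otherwise. So $\pi_\alpha=\tau-|\psi|\ge0.25$, while the other arc satisfies

$$\pi_{\alpha'}+\tau=2\tau+|\psi|>2a_{i_t}.$$

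For a single arc, $\pi_\alpha=\tau/2\ge0.45$. This gives (O1) and (O2). For (O3), we have

$$a_{i_{t+1}}+|a|/20\le0.0022+0.15<0.25,$$

and the next threshold is at least $0.9\Lambda>2a_{i_t}$.

Lemma 3.1(b) completes the induction. If the terminal arc is taken, Lemma 3.2(b) finishes the proof. □

## 5 Prescribed Weights

We use three standard facts from real algebraic geometry [4]. Quantifier elimination is effective. A cylindrical decomposition adapted to finitely many semialgebraic sets can be computed, and the fibres of its cells over the leading variables are empty or connected. Any two points of a connected semialgebraic set are joined in it by a continuous path that is $C^1$ outside a finite set.

**Theorem 5.1** *Replace Step 4 by $z^k:=z(k)$, and let $w_k:=w(k)$, where $z(\cdot)>0$ and $w(\cdot)\in(0,1]$ are given semialgebraic functions on $[0,\infty)$. Let all data, including $x_{-1}$ and $\varepsilon$, be defined over the real algebraic numbers. Then it is decidable whether some run stops, and whether every run stops. In the latter case, a bound on the number of iterations can be computed.*

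*In particular, this holds for Algorithm 1 with $m=1$, step size (i) and such widths.*

**Proof** Write $L_t:=L_{w(t)}(\cdot,z(t))$. The set $\Sigma$ of pairs $(t,x)$ with $x$ stationary for $L_t$ is semialgebraic. Compute a cylindrical decomposition, with $t$ as the first variable, adapted to $\Sigma$ and to the stopping test. Let $Z_1,\dots,Z_J$ be its cells in $\Sigma$, with fibres $Z_j(t)$.

The function $L_t$ is constant on $Z_j(t)$. Indeed, along a $C^1$ path of stationary points, both the velocity and its negative are tangent to $X$, so the derivative of $L_t$ vanishes. Hence a basin of $L_t$ that meets $Z_j(t)$ contains it.

Write $j\to_tj'$ if the basin, for $L_{t+1}$, of some $x\in Z_j(t)$ meets $Z_{j'}(t+1)$. Every run gives a walk $j_0\to_0j_1\to_1\cdots$ in which $Z_{j_0}(0)$ meets the basin of $x_{-1}$. Conversely, given such a walk, choose each $x_k\in Z_{j_k}(k)$ to witness the next transition. By the previous paragraph, this is a run up to its first stopping cell.

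The relation $j\to_tj'$ is defined by a computable first-order formula in $t$. To see this, decompose

$$\{(t,x,x'):\ t\ge0,\ x,x'\in X,\ L_{t+1}(x')\le L_{t+1}(x)\}$$

cylindrically, with $(t,x)$ first. Two points of a fibre lie in the same component exactly when a chain of cell fibres links them in which, of any two consecutive members, one meets the closure of the other. The length of such a chain can be bounded by the number of cells, so this condition is first-order. The admissible initial cells are found in the same way.

We can therefore compute an integer $t_0$ beyond which all the relations $\to_t$ are constant. The walks are then those of a finite directed graph, with one layer for each $k<t_0$ and a final layer for all $k\ge t_0$. Delete the arcs that leave stopping cells. Some run stops if and only if a stopping cell is reachable. By Remark 2.1, every run stops if and only if no cycle is reachable, and then all runs stop by $k=t_0+J$.

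Finally, for $m=1$, step size (i) gives $z^k=z^0+k$. □

## 6 Conclusion

With local descent, updating the weights individually can prevent convergence on a problem that equal weights solve from every starting point. For the rule implemented in [5], no algorithm can tell when this happens, even with two constraints, whereas termination is decidable with one. With four constraints and lazy runs, the obstruction persists for all step sizes within given positive bounds. No decidable condition on the data can therefore be both necessary and sufficient for termination.

Two questions remain open here. One is whether fewer than four constraints suffice in Theorem 4.2. The other is what happens for generic data, since the constructions rely on exact relations among the coefficients.
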